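\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{dfn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thme}{Theorem}
\newtheorem{cllry}{Corollary}
\newtheorem{rmk}{Remark}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}
\title{A Short Convergence Proof for Observer-based Event-triggered Boundary Control of a Class of Reaction-Diffusion PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Rathnayake, Diagne, Espitia, and Karafyllis on event-triggered output feedback for a 1-D constant-coefficient reaction-diffusion equation with Robin actuation and anticollocated sensing. The controller, the observer, and the trigger are unchanged, and the Robin coefficient of the backstepping target system is only assumed positive. A minimal dwell-time independent of the initial conditions follows from one application of the Cauchy-Schwarz inequality. Exponential convergence in $L^2$ follows from one sup-norm estimate for the heat equation, under a single inequality on the trigger parameters that the original hypotheses imply. The argument allows the dynamic variable of the trigger to start at zero, in which case it gives global exponential stability. The formulas are evaluated on the original example.
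\end{abstract}

\section{Introduction}

In event-triggered control (ETC), the actuator holds its last value until a test on the available signals calls for a new one \cite{tabuada,heemels}. Such a design has to be justified on two counts. The state must converge in spite of the holding error, and the updates must not accumulate. The second property is usually obtained from a minimal dwell-time, that is, a positive lower bound on the intervals between updates.

For finite-dimensional systems, the standard route to a dwell-time is to divide the holding error by its threshold and to compare the quotient with the solution of a Riccati equation \cite{tabuada}. Dynamic triggers, whose threshold contains the state of a filter, are studied in \cite{girard}, where that state is also added to the Lyapunov function. They are combined with backstepping for hyperbolic PDEs in \cite{espitia}. For reaction-diffusion PDEs, \cite{ekk} treats full-state boundary feedback by a small-gain argument.

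Rathnayake, Diagne, Espitia, and Karafyllis \cite{source} solved the output feedback problem for a reaction-diffusion equation that is actuated at one end through a Robin condition and measured at the other. Their main result, \cite[Theorem 2]{source}, states that a suitably tuned closed loop has a unique solution, which converges exponentially to zero. It rests on a uniform dwell-time \cite[Theorem 1]{source}, obtained by the Riccati comparison. Convergence is proved by following a boundary value, an $L^2$ norm, and a gradient norm for each of two target systems through Young's, Agmon's, and Poincar\'e's inequalities, with five auxiliary constants.

The design has since been adapted to collocated sensing \cite{collocated} and to periodic and self-triggered implementations \cite{petc}. The estimate closest to our dwell-time argument is \cite[Lemma 2]{petc}. It also avoids a quotient, by integrating a coupled $2\times2$ linear system for the triggering function and the dynamic variable, and is stated for specially chosen trigger weights. Global exponential stability, as opposed to convergence, has been obtained with a different trigger that switches its dynamics and enforces a waiting time; see \cite{yuan} and its references. The abstract theory of \cite{baloul} assumes bounded control and observation operators, and so does not cover the present problem.

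This paper proves the theorem of \cite{source} with less machinery. Below, $\varepsilon,\lambda,q$ are the diffusion, reaction, and Robin coefficients, $m$ is the dynamic variable, and $\rho,\beta_1,\beta_2,\beta_3$ are the weights in its equation. We assume $r=q-\lambda/(2\varepsilon)>0$, where \cite{source} assumes $r>1/2$. The contributions are the following.
\begin{itemize}
\item We obtain a uniform dwell-time for all positive weights and all $m(0)\le0$. The squared holding error is bounded by the very integral that the trigger has stored since the last event. No quotient, comparison principle, or coupled system is needed.
\item We obtain exponential convergence whenever $\rho>(1+1/r)^2(\beta_1+\beta_2)$. We transform the plant instead of the observer, so both target systems are plain heat equations and one sup-norm estimate serves for both. The observer's target system and the Agmon and Poincar\'e steps disappear, and the hypothesis contains no auxiliary constants.
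\item We check that the hypotheses of \cite{source} imply this inequality. Taking $m(0)=0$, the case left aside in \cite[Remark 2]{source}, gives global exponential stability.
\end{itemize}

The design, the derivative of the holding error in Lemma \ref{lem2}, and the form of the Lyapunov function are those of \cite{source}. The backstepping transformations are due to Smyshlyaev and Krstic \cite{sk04,sk05}. Bounding a holding error by an integral of its derivative is a familiar device in sampled-data control \cite{mirkin,liu}. No lemma of \cite{source} is assumed: we quote only the classical backstepping kernels and textbook facts on Volterra and self-adjoint operators.

Section II sets up the plant, the observer, and the transformations. Section III defines the trigger and proves two lemmas, from which Section IV derives the main results. Section V contains an example and Section VI concludes.

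\textit{Notation:} $\langle\cdot,\cdot\rangle$ and $\Vert\cdot\Vert$ are the inner product and the norm of $L^2(0,1)$, and $\Vert\cdot\Vert_\infty$ is the maximum norm on $[0,1]$, so that $\Vert f\Vert\le\Vert f\Vert_\infty$. We write $v[t]=v(\cdot,t)$ and $\Delta=\{(x,y):0\le y\le x\le1\}$. A function $v$ is \emph{classical} on $[s,T)$ if
\[
v\in C^0([s,T);L^2(0,1))\cap C^1((s,T)\times[0,1])
\]
and $v[t]\in C^2([0,1])$ for $s<t<T$. Solutions are understood to be classical, with the equations imposed for $s<t<T$.

\section{Backstepping Output Feedback and Its Emulation}

Let $\varepsilon,\lambda>0$. The plant is
\begin{subequations}\label{plant}
\begin{align}
u_t&=\varepsilon u_{xx}+\lambda u,\qquad 0<x<1,\\
u_x(0,t)&=0,\qquad u_x(1,t)+qu(1,t)=U(t),
\end{align}
\end{subequations}
with input $U(t)$, output $u(0,t)$, and $u[0]\in L^2(0,1)$.

\begin{ass}\label{ass1}
$r:=q-\lambda/(2\varepsilon)>0$.
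\end{ass}

With $\tilde u=u-\hat u$ and $\hat u[0]\in L^2(0,1)$, the observer is
\begin{subequations}\label{obs}
\begin{align}
&\hat u_t=\varepsilon\hat u_{xx}+\lambda\hat u+p_1(x)\tilde u(0,t),\\
&\hat u_x(0,t)=p_{10}\tilde u(0,t),\\
&\hat u_x(1,t)+q\hat u(1,t)=U(t).
\end{align}
\end{subequations}
Whatever the input, the estimation error obeys
\begin{subequations}\label{err}
\begin{align}
&\tilde u_t=\varepsilon\tilde u_{xx}+\lambda\tilde u-p_1(x)\tilde u(0,t),\\
&\tilde u_x(0,t)=-p_{10}\tilde u(0,t),\quad \tilde u_x(1,t)=-q\tilde u(1,t).
\end{align}
\end{subequations}

Put $a=\lambda/\varepsilon$. The gains are built from the solutions $K,P\in C^2(\Delta)$ of
\begin{equation}\label{kerK}
\begin{gathered}
K_{xx}-K_{yy}=aK,\\
K_y(x,0)=0,\qquad K(x,x)=-ax/2,
\end{gathered}
\end{equation}
\begin{equation}\label{kerP}
\begin{gathered}
P_{xx}-P_{yy}=-aP,\\
P_x(1,y)=-qP(1,y),\qquad P(x,x)=a(x-1)/2.
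\end{gathered}
\end{equation}
Both problems have unique solutions, given in closed form in \cite{sk04} (for $P$, after the substitution $(x,y)\mapsto(1-y,1-x)$). The Bessel function formula for $K$ reads, as a series,
\begin{equation}\label{series}
K(x,y)=-\frac{ax}{2}\sum_{n\ge0}\frac{\big(a(x^2-y^2)/4\big)^n}{n!\,(n+1)!}.
\end{equation}
As in \cite{source}, the observer and controller gains are
\begin{equation}\label{gains}
\begin{gathered}
p_1(x)=\varepsilon P_y(x,0),\qquad p_{10}=P(0,0)=-a/2,\\
k(y)=rK(1,y)+K_x(1,y).
\end{gathered}
\end{equation}
By \eqref{series}, $k$ is smooth and even, so $k'(0)=0$.

For a kernel $G\in C^2(\Delta)$, write
\[
(\cG f)(x)=f(x)-\int_0^xG(x,y)f(y)\,dy,
\]
and define $\cK$ and $\cP$ accordingly. By the Neumann series, these Volterra operators are boundedly invertible on $L^2(0,1)$ and on $C^0([0,1])$, and
\begin{equation}\label{inv}
(\cK^{-1}f)(x)=f(x)+\int_0^xL(x,y)f(y)\,dy
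\end{equation}
with $L$ continuous. We set
\[
w=\cK u,\qquad \hat w=\cK\hat u,\qquad \tilde w=\cP^{-1}\tilde u.
\]
Thus $\hat w=w-\cK\cP\tilde w$ and $\tilde w(0,t)=\tilde u(0,t)$. The only target system we need is the heat equation
\begin{subequations}\label{heat}
\begin{align}
v_t&=\varepsilon v_{xx},\\
v_x(0,t)&=0,\qquad v_x(1,t)+\nu v(1,t)=f(t).
\end{align}
\end{subequations}

\begin{prop}\label{prop1}
The function $\tilde u$ solves \eqref{err} if and only if $\tilde w$ solves \eqref{heat} with $\nu=q$ and $f=0$.
\end{prop}
\textit{Proof:} See Appendix A.

\begin{prop}\label{prop2}
If $u$ solves \eqref{plant}, then $w$ solves \eqref{heat} with $\nu=r$ and $f(t)=U(t)-\langle k,u[t]\rangle$.
\end{prop}
\textit{Proof:} See Appendix B.

\subsection{Emulation of the Feedback}

The feedback $\langle k,\hat u[t]\rangle$ is sampled at the event times $t_j$ and then held. The applied input and the holding error after $t_j$ are
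\begin{equation}\label{hold}
U_j=\langle k,\hat u[t_j]\rangle,\qquad d(t)=U_j-\langle k,\hat u[t]\rangle.
\end{equation}
The boundary input in Proposition \ref{prop2} is therefore
\begin{equation}\label{input}
f(t)=d(t)-\langle k,\cP\tilde w[t]\rangle.
\end{equation}

\subsection{Well-posedness Under a Held Input}

\begin{prop}\label{prop3}
Under Assumption \ref{ass1}, for all $u[t_j],\hat u[t_j]\in L^2(0,1)$, the system \eqref{plant}, \eqref{obs} with $U\equiv U_j$ has a unique solution on $[t_j,\infty)$. We call it the \emph{held solution}.
\end{prop}

\textit{Proof:} Take $t_j=0$. The operator $\cA h=\varepsilon h''+\lambda h$, on the $H^2$ functions with $h'(0)=h'(1)+qh(1)=0$, is self-adjoint and bounded above. For $h\in L^2(0,1)$, the map $t\mapsto e^{t\cA}h$ is therefore continuous into $L^2$ for $t\ge0$ and smooth into the domain of $\cA$ for $t>0$. Hence
\[
u[t]=\frac{U_j}{q}+e^{t\cA}\Big(u[0]-\frac{U_j}{q}\Big)+\frac{\lambda U_j}{q}\int_0^te^{s\cA}1\,ds
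\]
satisfies \eqref{plant}. It is classical, because $H^2\subset C^1$ and the equation makes $u_{xx}[t]$ continuous. The difference $v$ of two solutions satisfies $\frac{d}{dt}\Vert v\Vert^2\le2\lambda\Vert v\Vert^2$, which gives uniqueness. The same argument with $\lambda$ and $U_j$ replaced by zero gives a unique $\tilde w$. By Proposition \ref{prop1}, $\hat u=u-\cP\tilde w$ is then the unique solution of \eqref{obs}.\qed

\section{The Event Trigger and Two Estimates}

The following is the trigger of \cite[Definition 1]{source}, except that $m(0)=0$ is also admitted.

\begin{dfn}\label{def1}
Fix $\eta,\rho,\beta_1,\beta_2,\beta_3>0$ and $m(0)\le0$, and let $t_0=0$. Along the held solution that starts at $t_j$, put
\[
S(t)=\beta_1\Vert\hat w[t]\Vert^2+\beta_2\hat w^2(1,t)+\beta_3\tilde w^2(0,t),
\]
and let $m$ evolve from $m(t_j)$ according to
\begin{equation}\label{mdot}
\dot m=-\eta m+\rho d^2-S.
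\end{equation}
The next event time is
\begin{equation}\label{trig}
t_{j+1}=\inf\{t>t_j:\ d^2(t)+m(t)>0\},
\end{equation}
and the input $U_j$ is applied on $[t_j,t_{j+1})$. The states $u,\hat u,m$ pass continuously through $t_{j+1}$. If the set in \eqref{trig} is empty, then $t_{j+1}=\infty$ and there are no further events.
\end{dfn}

We measure the two target systems by
\[
X(t)=\Vert w[t]\Vert_\infty,\qquad Y(t)=\Vert\tilde w[t]\Vert_\infty,
\]
and abbreviate $\theta=r/(1+r)$ and $\beta=\beta_1+\beta_2$. Fix $C>0$ such that $\Vert\cK\cP h\Vert_\infty$ and $|\langle k,\cP h\rangle|$ are at most $C\Vert h\Vert_\infty$ for all continuous $h$.

\begin{lem}\label{lem1}
Under Assumption \ref{ass1}, a held solution satisfies, for $t>t_j$,
\begin{align}
\frac{1}{2\varepsilon}\frac{d}{dt}\Vert w\Vert^2&\le-\theta X^2+(|d|+CY)X,\label{e1}\\
\frac{1}{2\varepsilon}\frac{d}{dt}\Vert\tilde w\Vert^2&\le-\theta Y^2,\label{e2}\\
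S&\le\beta(X+CY)^2+\beta_3Y^2.\label{e3}
\end{align}
Moreover, $S$ is integrable on $(t_j,T)$ for every finite $T$, so \eqref{mdot} defines a continuous $m$ even for $L^2$ data.
\end{lem}

\textit{Proof:} Let $v$ solve \eqref{heat} with $\nu>0$. Since $|v(x)|\le\Vert v_x\Vert+|v(1)|$, the Cauchy-Schwarz inequality gives
\[
\Vert v\Vert_\infty^2\le(1+1/\nu)\big(\Vert v_x\Vert^2+\nu v^2(1)\big).
\]
One integration by parts then yields
\begin{align*}
\frac{1}{2\varepsilon}\frac{d}{dt}\Vert v\Vert^2&=-\Vert v_x\Vert^2-\nu v^2(1)+fv(1)\\
&\le-\frac{\nu}{1+\nu}\Vert v\Vert_\infty^2+|f|\,\Vert v\Vert_\infty.
\end{align*}
For $v=w$, this is \eqref{e1}, by \eqref{input}. For $v=\tilde w$, it gives \eqref{e2}, because $q>r$. The bound \eqref{e3} follows from $\Vert\hat w\Vert_\infty\le X+CY$.

Integrating \eqref{e2} shows that $Y\in L^2(t_j,T)$. The right side of \eqref{e1} is at most $-\theta X^2/2+(|d|+CY)^2/(2\theta)$, and $d$ is continuous, so $X\in L^2(t_j,T)$ as well. By \eqref{e3}, $S$ is integrable.\qed

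\begin{lem}\label{lem2}
Let $b=-\varepsilon k(1)$. There is a constant $c>0$, depending only on $\varepsilon,\lambda,q,\beta_1,\beta_2,\beta_3$, such that every held solution satisfies
\begin{equation}\label{ddot}
\dot d=bd+R,\qquad R^2\le cS\qquad(t>t_j).
\end{equation}
\end{lem}

\textit{Proof:} Insert \eqref{obs} into $\dot d=-\langle k,\hat u_t\rangle$ and integrate by parts twice. Using $k'(0)=0$, $\varepsilon\hat u_x(0,t)=-\lambda\tilde w(0,t)/2$, and $\hat u_x(1,t)=d+\langle k,\hat u\rangle-q\hat u(1,t)$, we get $\dot d=bd+R$ with
\[
R=-\langle\varphi,\hat u\rangle+\ell_1\hat u(1,t)-\ell_0\tilde w(0,t),
\]
where
\begin{gather*}
\varphi=\varepsilon k''+(\lambda+\varepsilon k(1))k,\\
\ell_1=\varepsilon\big(qk(1)+k'(1)\big),\qquad \ell_0=\lambda k(0)/2+\langle k,p_1\rangle.
\end{gather*}
By \eqref{inv}, $\Vert\hat u\Vert\le(1+\Vert L\Vert_{L^2(\Delta)})\Vert\hat w\Vert$ and $\hat u^2(1,t)\le2\hat w^2(1,t)+2\Vert L(1,\cdot)\Vert^2\Vert\hat w\Vert^2$. As $R^2$ is at most three times the sum of the squares of its terms,
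\[
R^2\le\alpha_1\Vert\hat w\Vert^2+\alpha_2\hat w^2(1,t)+\alpha_3\tilde w^2(0,t),
\]
where
\begin{equation}\label{alphas}
\begin{gathered}
\alpha_1=3(1+\Vert L\Vert_{L^2(\Delta)})^2\Vert\varphi\Vert^2+6\ell_1^2\Vert L(1,\cdot)\Vert^2,\\
\alpha_2=6\ell_1^2,\qquad\alpha_3=6\ell_0^2.
\end{gathered}
\end{equation}
Any $c>0$ with $\alpha_i\le c\beta_i$ for $i=1,2,3$ will do.\qed

The constants \eqref{alphas} are exactly those of \cite{source}. Their values matter only for the comparison with that paper.

\section{Main Results}

With $b$ and $c$ from Lemma \ref{lem2}, define $E(t)$ and $\tau>0$ by
\begin{equation}\label{tau}
E(t)=c\int_0^te^{(2b+\eta)s}ds,\quad E(\tau)+\rho\int_0^\tau E(s)\,ds=1.
\end{equation}
The left side of the last equation increases continuously from $0$ to $\infty$. Hence $\tau$ exists, is unique, and depends only on the plant and trigger parameters.

\begin{thme}\label{thm1}
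Under Assumption \ref{ass1}, the trigger of Definition \ref{def1} satisfies $t_{j+1}\ge t_j+\tau$ and $m\le0$ on $[t_j,t_{j+1})$, for every event time $t_j$ and all initial conditions.
\end{thme}

\textit{Proof:} We argue by induction on $j$, with the hypothesis $m(t_j)\le0$. Shift time so that $t_j=0$, follow the held solution, and consider the nondecreasing function
\[
Z(t)=\int_0^te^{\eta s}S(s)\,ds.
\]
Since $d(0)=0$, \eqref{ddot} and the Cauchy-Schwarz inequality give
\begin{align*}
e^{\eta t}d^2(t)&=\Big(\int_0^te^{(b+\eta/2)(t-s)}\,e^{\eta s/2}R(s)\,ds\Big)^2\\
&\le E(t)Z(t).
\end{align*}
By \eqref{mdot}, $e^{\eta t}m(t)=m(0)+\rho\int_0^te^{\eta s}d^2(s)\,ds-Z(t)$. Adding the two relations, we obtain
\[
e^{\eta t}\big(d^2(t)+m(t)\big)\le\Big(E(t)+\rho\int_0^tE(s)\,ds-1\Big)Z(t).
\]
The right side is nonpositive for $t\le\tau$, so $t_{j+1}\ge\tau$. By \eqref{trig}, $m\le-d^2\le0$ before $t_{j+1}$. If $t_{j+1}$ is finite, continuity gives $m(t_{j+1})\le0$.\qed

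\begin{cllry}\label{cor1}
Under Assumption \ref{ass1}, for all $u[0],\hat u[0]\in L^2(0,1)$, the closed loop of Definition \ref{def1} has a unique solution on $[0,\infty)$. The maps $u,\hat u$ are continuous into $L^2(0,1)$ and are $C^1$ in $(x,t)$ away from the event times, and $u[t],\hat u[t]\in C^2([0,1])$ for all $t>0$. Equations \eqref{plant}, \eqref{obs} hold with $U=U_j$ for $t_j<t\le t_{j+1}$, with the left time derivative at $t_{j+1}$.
\end{cllry}

\textit{Proof:} By Proposition \ref{prop3}, the state at $t_j$ determines the held solution, and hence also $t_{j+1}$ and the state at that time. By Theorem \ref{thm1}, the resulting intervals cover $[0,\infty)$. The regularity is that of the held solutions.\qed

\begin{thme}\label{thm2}
Suppose that Assumption \ref{ass1} holds and that the parameters in Definition \ref{def1} satisfy
\begin{equation}\label{cond}
\rho>(1+1/r)^2(\beta_1+\beta_2).
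\end{equation}
Then there are $N,\varrho>0$, independent of the initial conditions, such that the unique closed-loop solution satisfies, for all $t\ge0$,
\begin{multline}\label{decay}
\Vert u[t]\Vert^2+\Vert\hat u[t]\Vert^2+|m(t)|\\
\le Ne^{-\varrho t}\big(\Vert u[0]\Vert^2+\Vert\hat u[0]\Vert^2+|m(0)|\big).
\end{multline}
\end{thme}

\textit{Proof:} Condition \eqref{cond} says that $\delta:=(\rho\theta^2-\beta)/2>0$. For a constant $M>0$, let
\[
V=\frac{\rho\theta}{\varepsilon}\Vert w\Vert^2+\frac{M}{2\varepsilon\theta}\Vert\tilde w\Vert^2-m.
\]
Between events, Lemma \ref{lem1} and \eqref{mdot} give
\begin{align*}
\dot V\le{}&-2\rho\theta^2X^2+2\rho\theta(|d|+CY)X-MY^2\\
&+\eta m-\rho d^2+\beta(X+CY)^2+\beta_3Y^2\\
={}&\eta m-\rho(|d|-\theta X)^2-2\delta X^2\\
&+2C(\rho\theta+\beta)XY-(M-\beta C^2-\beta_3)Y^2.
\end{align*}
The cross term is at most $\delta X^2+C^2(\rho\theta+\beta)^2Y^2/\delta$. Choose $M=\delta+\beta C^2+\beta_3+C^2(\rho\theta+\beta)^2/\delta$. Since $m\le0$, $\Vert w\Vert\le X$, and $\Vert\tilde w\Vert\le Y$, we find
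\[
\dot V\le\eta m-\delta(X^2+Y^2)\le-\varrho V,
\]
with $\varrho=\min\{\eta,\ \varepsilon\delta/(\rho\theta),\ 2\varepsilon\theta\delta/M\}$. The function $V$ is continuous and the events do not accumulate, so $V(t)\le e^{-\varrho t}V(0)$. Finally, $(u,\hat u)\mapsto(w,\tilde w)$ is an isomorphism of $L^2\times L^2$, so $V$ lies between two positive multiples of the left side of \eqref{decay}.\qed

The results of \cite{source} are a special case.

\begin{cllry}[Theorems 1 and 2 of \cite{source}]\label{cor2}
Let $q>(\lambda+\varepsilon)/(2\varepsilon)$, $\eta,\rho>0$, $m(0)<0$, and $\sigma\in(0,1)$, and take $\beta_i=\alpha_i/(1-\sigma)$ with $\alpha_i$ from \eqref{alphas}. Then the closed loop has a minimal dwell-time independent of the initial conditions, and a unique global solution. Suppose in addition that $\rho=\varepsilon\kappa_1B/2$, where $B,\kappa_1,\kappa_2,\kappa_3>0$ satisfy
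\begin{multline}\label{old}
B\Big(\varepsilon\min\Big\{r-\frac12,\frac12\Big\}-\frac{\varepsilon}{2\kappa_1}-\frac{5\lambda}{8\kappa_2}-\frac{\Vert g\Vert^2}{\kappa_3}\Big)\\
>2\beta_1+\beta_2
\end{multline}
with $g=\cK p_1-\frac{\lambda}{2}K(\cdot,0)$. Then $\Vert u[t]\Vert+\Vert\hat u[t]\Vert$ converges exponentially to zero for all $u[0],\hat u[0]\in L^2(0,1)$.
\end{cllry}

\textit{Proof:} Here $r>1/2$, and $c=1-\sigma$ is admissible in Lemma \ref{lem2}. (Positivity of the $\beta_i$ was used only to find $c$, so a vanishing $\alpha_i$ would do no harm.) Theorem \ref{thm1} and Corollary \ref{cor1} give the first assertion.

Next, $\theta\ge1/2$ if $r\ge1$, and $\theta\ge r/2\ge r-1/2$ if $r\le1$. So the minimum in \eqref{old} is at most $\theta$. Dropping the terms with $\kappa_2$ and $\kappa_3$, and substituting $\kappa_1=2\rho/(\varepsilon B)$, we get
\[
\beta\le2\beta_1+\beta_2<\varepsilon B\theta-\frac{(\varepsilon B)^2}{4\rho}\le\rho\theta^2.
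\]
This is \eqref{cond}, so Theorem \ref{thm2} applies.\qed

The statement in \cite{source} also selects a large constant $A$. It does not enter the controller and is not needed here.

\begin{rmk}
For $m(0)=0$, \eqref{decay} is global exponential stability of $(u,\hat u)$ in $L^2\times L^2$, and the dwell-time is still $\tau$. The quotient used in \cite{source} is undefined in this case.
\end{rmk}

\begin{rmk}
The shorter argument loses nothing in the dwell-time. Take the weights of Corollary \ref{cor2}, $c=1-\sigma$, and $\Lambda=1+6b^2+\eta$. Evaluating the integral that defines the bound $\tau_0$ in the proof of \cite[Theorem 1]{source} shows that
\[
c\,e^{\Lambda\tau_0}+\rho\int_0^{\tau_0}c\,e^{\Lambda s}ds=1.
\]
Since $2b+\eta\le\Lambda$ and $\Lambda\ge1$, we have $E(t)<c\,e^{\Lambda t}$, and therefore $\tau>\tau_0$. The theorem of \cite{source} prescribes no decay rate, and we do not compare $\varrho$ with the rate that appears in its proof.
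\end{rmk}

\section{Numerical Example}

We evaluate \eqref{tau} and \eqref{cond} for the data of \cite{source}; no simulation is involved. There $\varepsilon=0.1$, $\lambda=0.25$, $q=2.3$, $\sigma=0.1$, and $\rho=48.3$, and the reported weights are $\beta_1=4.6$ and $\beta_2=2.3$. Thus $r=1.05$, and \eqref{cond} holds for $\rho\ge26.4$, whereas \eqref{old} forces $\rho>4(2\beta_1+\beta_2)=46$.

From \eqref{series}, $k(1)=-(r+1)a/2-a^2/8$, so $b=0.334375$. With $c=0.9$ and $\rho=48.3$, the quantity $E(t)+\rho\int_0^tE$ is about $0.97$ for $\eta=1$, $t=0.18$, and about $0.71$ for $\eta=100$, $t=0.04$. Hence $\tau>0.18$ and $\tau>0.04$, respectively. The corresponding bounds in \cite{source} are $2.2\times10^{-3}$ and $7.2\times10^{-4}$.

\section{Conclusion}

For $q>\lambda/(2\varepsilon)$, the analysis of the controller of \cite{source} comes down to two facts. Shortly after an event, the trigger has stored more than the holding error can consume, which gives the dwell-time. A Robin heat equation dissipates the square of its maximum norm, which gives exponential convergence under \eqref{cond}. That condition is sufficient, and we do not claim that it is necessary. Dirichlet and Neumann actuation are not covered.

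\section*{Appendix A\\Proof of Proposition \ref{prop1}}

Let $G\in C^2(\Delta)$ and $h\in C^2([0,1])$. Differentiation gives
\begin{equation}\label{id1}
(\cG h)'=h'-G(x,x)h-\int_0^xG_x(x,y)h(y)\,dy.
\end{equation}
Differentiating again, and integrating by parts twice in $\cG h''$, we obtain
\begin{equation}\label{id2}
\begin{split}
(\cG h)''-\cG h''={}&-2h(x)\frac{d}{dx}G(x,x)\\
&-\int_0^x(G_{xx}-G_{yy})(x,y)h(y)\,dy\\
&+G_y(x,0)h(0)-G(x,0)h'(0).
\end{split}
\end{equation}

Both $\cG$ and $\cG^{-1}$ preserve classical functions. Indeed, they are bounded on $L^2$ and on $C^0$, which preserves the regularity in $t$. The regularity in $x$ is preserved because the integral term $h-\cG h$ has one more continuous derivative than $h$, up to order two, and its first derivative can be read from \eqref{id1}.

Now take $G=P$ and $h=\tilde w[t]$. By \eqref{id1} and \eqref{kerP},
\begin{align*}
\tilde u_x(0,t)+p_{10}\tilde u(0,t)&=\tilde w_x(0,t),\\
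\tilde u_x(1,t)+q\tilde u(1,t)&=\tilde w_x(1,t)+q\tilde w(1,t),
\end{align*}
so the two sets of boundary conditions are equivalent. When they hold, \eqref{id2} reads $\tilde u_{xx}-\cP\tilde w_{xx}=-a\tilde u+P_y(x,0)\tilde u(0,t)$. Therefore
\[
\tilde u_t-\varepsilon\tilde u_{xx}-\lambda\tilde u+p_1\tilde u(0,t)=\cP(\tilde w_t-\varepsilon\tilde w_{xx}),
\]
and the claim follows because $\cP$ is injective.\qed

\section*{Appendix B\\Proof of Proposition \ref{prop2}}

Take $G=K$ and $h=u[t]$. By \eqref{kerK} and $u_x(0,t)=0$, \eqref{id2} reads $w_{xx}=\cK(u_{xx}+au)$. Hence $\varepsilon w_{xx}=\cK u_t=w_t$. By \eqref{id1}, $w_x(0,t)=0$ and
\[
w_x(1,t)+rw(1,t)=u_x(1,t)+(r+a/2)u(1,t)-\langle k,u[t]\rangle.
\]
Since $r+a/2=q$, the right side equals $U(t)-\langle k,u[t]\rangle$.\qed

\begin{thebibliography}{99}

\bibitem{tabuada} P.~Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~9, pp.~1680--1685, 2007.

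\bibitem{heemels} W.~P.~M.~H. Heemels, K.~H. Johansson, and P.~Tabuada, ``An introduction to event-triggered and self-triggered control,'' in \emph{Proc. 51st IEEE Conf. Decision and Control}, 2012, pp.~3270--3285.

\bibitem{girard} A.~Girard, ``Dynamic triggering mechanisms for event-triggered control,'' \emph{IEEE Trans. Autom. Control}, vol.~60, no.~7, pp.~1992--1997, 2015.

\bibitem{espitia} N.~Espitia, A.~Girard, N.~Marchand, and C.~Prieur, ``Event-based boundary control of a linear $2\times2$ hyperbolic system via backstepping approach,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~8, pp.~2686--2693, 2018.

\bibitem{ekk} N.~Espitia, I.~Karafyllis, and M.~Krstic, ``Event-triggered boundary control of constant-parameter reaction-diffusion PDEs: a small-gain approach,'' arXiv:1909.10472, 2019.

\bibitem{source} B.~Rathnayake, M.~Diagne, N.~Espitia, and I.~Karafyllis, ``Observer-based event-triggered boundary control of a class of reaction-diffusion PDEs,'' arXiv:2009.11936, 2020.

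\bibitem{collocated} B.~Rathnayake, M.~Diagne, and I.~Karafyllis, ``Sampled-data and event-triggered boundary control of a class of reaction-diffusion PDEs with collocated sensing and actuation,'' arXiv:2108.03461, 2021.

\bibitem{petc} B.~Rathnayake and M.~Diagne, ``Observer-based periodic event-triggered and self-triggered boundary control of a class of parabolic PDEs,'' \emph{IEEE Trans. Autom. Control}, pp.~8836--8843, 2024; arXiv:2312.01313.

\bibitem{yuan} H.~Yuan, J.~Wang, and M.~Diagne, ``Switched event-triggered adaptive control of reaction-diffusion PDE-ODE with neural operator implementation,'' arXiv:2606.02114, 2026.

\bibitem{baloul} N.~Baloul, L.~Baudouin, S.~Ervedoza, T.~Liard, and P.~Lissy, ``Observer-based event-triggered control of infinite-dimensional linear systems,'' arXiv:2610.37069, 2026.

\bibitem{sk04} A.~Smyshlyaev and M.~Krstic, ``Closed-form boundary state feedbacks for a class of 1-D partial integro-differential equations,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~12, pp.~2185--2202, 2004.

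\bibitem{sk05} A.~Smyshlyaev and M.~Krstic, ``Backstepping observers for a class of parabolic PDEs,'' \emph{Systems \& Control Letters}, vol.~54, no.~7, pp.~613--625, 2005.

\bibitem{mirkin} L.~Mirkin, ``Some remarks on the use of time-varying delay to model sample-and-hold circuits,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~6, pp.~1109--1112, 2007.

\bibitem{liu} K.~Liu and E.~Fridman, ``Wirtinger's inequality and Lyapunov-based sampled-data stabilization,'' \emph{Automatica}, vol.~48, no.~1, pp.~102--108, 2012.

\end{thebibliography}
\end{document}
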